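\documentclass[11pt]{article}

\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\phis}{\varphi_s}
\newcommand{\phid}{\varphi_d}
\newcommand{\phir}{\varphi_r}
\newcommand{\phie}{\varphi_e}
\newcommand{\phic}{\varphi_c}
\newcommand{\Wh}{\mathscr{W}_N}
\newcommand{\Wm}{\mathscr{W}^{*}_N}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\dmg}{\operatorname{dmg}}
\newcommand{\sel}{\operatorname{sel}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\title{Existence of substrates of IIT 4.0 that are complexes in every state,
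with integrated information $2^{(1-o(1))2^N}$ in every state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In integrated information theory (IIT~4.0), a system of $N$ binary units has
$\log_2\Phi\le 2^N+O(\log N)$. Mayeux recently gave a cycle of exclusive-or gates that is a
complex in every state and has $\log_2\Phi=\Omega(N^2)$ at the all-ones state. We determine,
to leading order in $\log_2\Phi$, how far this can be improved. We keep that paper's
conventions: exclusion compares sets of units at a fixed grain, and exact ties between
purview states are resolved in favour of congruence. For every sufficiently large $N$ we
construct a stochastic substrate that is a complex in every state and satisfies
\[
  \log_2\Phi\;\ge\;\bigl(1-O(N^{-1/2}\log^{3/2}N)\bigr)\,2^N
\]
in \emph{every} state. It remains a complex under the 2026 revision of system integrated
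information. For networks of exclusive-or gates with state-independent noise the answer is
half as large: the maximum of $\log_2\Phi$ is $2^{N-1}\pm O(\log N)$. Under the 2023
definitions this value is reached in every state by a deterministic, reversible complex in
which one unit has seven inputs and all the others have two. Every such network that comes
close to the maximum has a hub.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Integrated information theory~\cite{iit40} asks two questions of a physical system in a
state. The first is whether it is a \emph{complex}, that is, more integrated than every
system that overlaps it. The second is how much structure it specifies, which is measured by
its integrated information $\Phi$. Both answers can change whenever the state does. This
paper is about how large $\Phi$ can be if the system is to be a complex, and the value is to
be kept, in all states.

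The ceiling is due to Zaeemzadeh and Tononi~\cite{zt}, who proved
$\Phi=O(N^2\,2^{2^N})$ for $N$ binary units. Their constructions do not address exclusion.
Aaronson~\cite{aaronson} had earlier used linear networks to obtain large values of an older
measure. The work closest to ours is that of Mayeux~\cite{mayeux}, which contains, as far as
we know, the only lower bound in the literature for a growing family of complexes. It
concerns a cycle in which each unit takes the exclusive-or of three consecutive units. For
$N\ge8$ with $3\nmid N$, this cycle is a complex in every state and has
$\log_2\Phi=\Omega(N^2)$ at the all-ones state. Mayeux had expected doubly exponential growth,
and reports that the cycle has too few irreducible mechanisms to provide it.

That paper suggests two questions. Its exclusion theorem covers all states and its lower
bound covers one, so what is the best bound that can hold in all states together? And how
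much can exclusive-or gates achieve, on any wiring? The first question also bears on the
interpretation of the theory. Barrett et al.~\cite[Section~4.1]{barrett} argue that grids of
inactive gates are a limited challenge to it, partly because they have a high $\Phi$ while
resting in a single static state.

We answer both questions to leading order in $\log_2\Phi$. A single substrate can be a
complex with $\log_2\Phi=(1-o(1))2^N$ in each of its $2^N$ states, which matches the ceiling.
With exclusive-or gates and state-independent noise the leading constant is exactly $1/2$.
The extremal example is a \emph{wheel}: a cyclic shift register with one extra unit, the hub,
which every cell reads. Hub-like designs are set aside in~\cite{mayeux}. We show that they
can satisfy exclusion, and that near the maximum for these gates they cannot be avoided.

There are two difficulties. The first is exclusion, since a wheel contains many subsystems
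that are almost wheels. We handle it with the damage count of~\cite{mayeux} and an
inequality for partitions of a directed cycle.

The second is the passage from $1/2$ to $1$. Mechanisms that omit the hub must be given an
irreducible effect, and a weak coupling that does this in one state has the wrong sign in
others. A weak coupling also tends to break the ties among a mechanism's possible causes.
The surviving cause may then disagree with that of the whole system, in which case the theory
discards the mechanism. We let the error rates of $O(\log N)$ units depend on the state
through polynomials that preserve these ties exactly. Their signs are arranged so that, in
any state, almost every mechanism finds one of these units with the sign it needs.

\paragraph{Organization.} Section~\ref{sec:prelim} recalls the definitions, and
Section~\ref{sec:substrate} gives the substrates and the theorems. Section~\ref{sec:damage}
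reduces integrated information to a count, and Section~\ref{sec:exclusion} proves exclusion.
Sections~\ref{sec:dist} and~\ref{sec:lower} prove the lower bounds, and
Section~\ref{sec:upper} the upper bound. Section~\ref{sec:scope} records what is left open.

\paragraph{How to read this paper.} Sections~\ref{sec:prelim} and~\ref{sec:substrate} suffice
for the statements. Sections~\ref{sec:exclusion} and~\ref{sec:dist} both use
Section~\ref{sec:damage}, but are independent of each other.

\section{Preliminaries}
\label{sec:prelim}

We use IIT~4.0 as defined in~\cite{iit40,marshall}. Logarithms are to base two. A substrate
is a set $U$ of $N$ units with values $\pm1$. Given the state $x$, the units update
independently, unit $i$ taking the value $y$ with probability $p_i(y\mid x)$. For
$A\subseteq U$, we write $p_i(y\mid x_A)$ for the uniform average of this probability over the
coordinates outside $A$. The current state is $s$.

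\paragraph{Mechanisms.} Let $M$ (the mechanism) and $Z$ (the purview) be nonempty sets of
units. For a state $z$ of $Z$, put
\[
 \pi_e(z)=\prod_{i\in Z}p_i(z_i\mid s_M),\qquad
 \pi_c(z)=\prod_{i\in M}p_i(s_i\mid z).
\]
The \emph{selectivities} are $\sel_e=\pi_e$ and $\sel_c=\pi_c/\sum_{z'}\pi_c(z')$. On each
side, the \emph{specified} states are those that maximize the intrinsic information
$\sel\cdot\log(\pi/\bar\pi)$. Here $\bar\pi_e(z)$ is the average of $\pi_e(z)$ over the states
of $M$, and $\bar\pi_c$ is the average of $\pi_c$ over the states of $Z$. The specified causes
are therefore the maximizers of $\pi_c$.

A partition $\theta$ splits $(M,Z)$ into at least two pairs $(M^a,Z^a)$. Either member of a
pair may be empty, and $M^a=M$ is allowed only if $Z^a=\emptyset$. The product $\pi^\theta$ is
formed like $\pi$, with each factor conditioned only on its own pair. The \emph{loss} of
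$\theta$ is
\[
  \sel(z)\cdot\max\bigl\{0,\ \log(\pi(z)/\pi^\theta(z))\bigr\}
\]
at the specified state, and its normalizer is $\Nn(\theta)=|M||Z|-\sum_a|M^a||Z^a|$. On each
side, $\varphi(M,Z)$ is the loss of a partition minimizing $\text{loss}/\Nn$. Maximizing over
$Z$ gives $\phie(M)$ and $\phic(M)$, and $\phid$ is the smaller of the two.

\paragraph{Systems.} For a candidate $S\subseteq U$ the same formulas are used with $M=Z=S$,
but with different partitions. A system partition divides $S$ into at least two nonempty
blocks, labelled $\leftarrow$, $\rightarrow$ or $\leftrightarrow$ according as their inputs,
their outputs or both are cut. Say that $i$ \emph{hears} $j$ if the connection from $j$ to $i$
survives. This happens exactly when
\begin{quote}
$i$ and $j$ share a block, or $i$ is in a $\rightarrow$ block and $j$ is in a $\leftarrow$
block.
\end{quote}
In $\pi^\theta$ each unit is conditioned on the units it hears, and $\Nn(\theta)$ counts the
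ordered pairs $(i,j)$ in which $i$ does not hear $j$. The loss of $\theta$ is the smaller of its
cause and effect losses. The value $\phis(S,s)$ is the loss of a partition minimizing
$\text{loss}/\Nn$.

\paragraph{The structure.} A mechanism with $\phid>0$ is a \emph{distinction} if its maximizing
cause and effect are \emph{congruent}, that is, agree with the cause and the effect specified by
$U$. Its \emph{support} is the union of the two, as a set of stated units (unit, value). A set
$\mathbf d$ of at least two distinctions contributes the relation value
\[
 \phir(\mathbf d)=\Bigl|\bigcap_{d\in\mathbf d}\supp d\Bigr|\cdot
 \min_{d\in\mathbf d}\frac{\phid(d)}{|\supp d|}
\]
(see~\cite{zt}), and each distinction has a self-relation of value between $0$ and $\phid$. The
sum of all these values and of all the $\phid$ is $\Phi$.

Three conventions remain, and we take them from~\cite{mayeux}.

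First, ties. Among minimizing partitions the largest loss is taken. A mechanism counts as
congruent if some maximizing cause and some maximizing effect are congruent. A
\emph{selector} chooses such a pair for each distinction, and our bounds hold for every
selector.

Second, exclusion. The substrate is a \emph{complex} in state $s$ if $\phis(U,s)>\phis(S,s)$
for all nonempty $S\subsetneq U$. A single unit has $\phis=0$; giving it any value up to $1$
would change nothing below.

Third, background~\cite[Eqs.~3--4]{iit40}. On the effect side, the units outside $S$ are held
at their current values. On the cause side, each $p_i$ is averaged over their past values,
using the posterior given $s$ under a uniform prior on past states of $U$.

We shall also consider the \emph{revised} $\phis$ of Mayner, Marshall and
Tononi~\cite{mayner}; see also~\cite[Box~1]{portillo}. It is the minimum of $\phis$ as above
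(omitted for a single unit), the two intrinsic informations, and the two numbers $-\log\sel_e$
and $-\log\sel_c$, all taken at the specified states. The revision does not change $\Phi$.
Unless we say otherwise, $\phis$ is unrevised.

\section{The substrates and the results}
\label{sec:substrate}

Write $\chi_A(x)=\prod_{j\in A}x_j$, which is exclusive-or in the $\pm1$ notation. In every
substrate below, unit $i$ has a \emph{window} $W_i\subseteq U$, whose members it \emph{reads}.
It outputs $\chi_{W_i}(x)$, with the sign flipped with probability $e_i(x)$:
\begin{equation}\label{eq:unit}
 p_i(y\mid x)=\tfrac12+\bigl(\tfrac12-e_i(x)\bigr)\,y\,\chi_{W_i}(x).
\end{equation}
A \emph{parity substrate} is one in which each $e_i$ is a constant in $[0,1]$. The cycle
of~\cite{mayeux} is an example. In general we write $F(x)_i=\chi_{W_i}(x)$ for the noiseless
map, and we put $\eps=2^{-N^2}$.

Let $N$ be large and $n=N-1$. The units of a wheel are a \emph{hub} $h$ and a \emph{rim}
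$\mathbb Z_n$. For an even $t\ge6$, the \emph{taps} are the rim units
$v_a=\lfloor an/t\rfloor$ with $1\le a\le t$. We set $H=\{h,v_1,\dots,v_t\}$.

\begin{definition}[The wheel $\Wh$]
Take $t=6$. The hub has window $H$, the rim unit $i$ has window $\{h,i+1\}$, and all $e_i$ are
zero.
\end{definition}

\begin{definition}[The modulated wheel $\Wm$]
Take $t=4\lceil\log N\rceil$ and $\ell=\lfloor n/(50t)\rfloor$, and put
$R_a=\{v_a+j:\ell<j\le2\ell\}$. Call the units $d_a=v_a-1$ \emph{relays}, and the other rim
units \emph{ordinary}. The windows are
\[
 W_h=H,\qquad W_{d_a}=\{v_a\},\qquad W_i=\{h,i+1,v_a\}\quad(i\in R_a),
\]
and $W_i=\{h,i+1\}$ for the remaining rim units.

Let $\mathcal E$ be the family of all symmetric differences of windows of ordinary units. Put
$w(A)=|A\setminus H|+N|A\cap H|$, $K=2^{N+1}$ and $\gamma=K^{-N^2-1}$. For $1\le a\le t/2$,
let
\[
 P_a(x)=\gamma\sum_{A\in\mathcal E,\ v_a\notin A}
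   (-1)^{|A\cap\{v_{a+t/2}\}|}\,K^{w(A)}\,\chi_A(x),
 \qquad e_{d_a}(x)=\eps-\eps^2P_a(x).
\]
Every other unit has $e_i=\eps$.
\end{definition}

So $\Wm$ is a parity substrate except at $t/2$ relays, whose error rates depend very weakly on
the state. The word ``reads'' will always refer to windows, and never to this dependence.

Call a substrate of the form~\eqref{eq:unit} \emph{regular} if $F$ is bijective,
$0\le e_i\le2\eps$ for all $i$, and no $e_i$ depends on the coordinates in $W_i$. In $\Wm$, let
$L_a=R_a+1$ for $1\le a\le t$, and let $L_0$ consist of the remaining units outside $H$. Each
of $L_0,\dots,L_t$ has at least $\ell$ units.

\begin{lemma}\label{lem:basic}
Both wheels are regular. In $\Wm$, a set $A$ belongs to $\mathcal E$ if and only if
\begin{equation}\label{eq:parity}
 |A\cap L_0|\equiv|A\cap H|,\qquad
 |A\cap L_a|\equiv|A\cap\{v_a\}|\quad(1\le a\le t)\pmod 2.
\end{equation}
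\end{lemma}

\begin{proof}
In $\Wh$ the outputs of the rim determine $x$ up to a global sign, and the output of the hub
fixes this sign because $|H|$ is odd. In $\Wm$ the relays give the values of the taps, the hub
then gives $x_h$, and the ordinary units give the rest. Since $w(A)\le N^2$, we have
$|P_a|\le1$, and $P_a$ does not involve $x_{v_a}$.

Every ordinary window satisfies~\eqref{eq:parity}, hence so does every member of $\mathcal E$.
Conversely, each subset of $U\setminus H$ equals $A\setminus H$ for some $A\in\mathcal E$,
and~\eqref{eq:parity} determines $A\cap H$ from $A\setminus H$.
\end{proof}

The first theorem says that the wheels are always complexes. The second says that their
integrated information is always large. The third says that parity substrates cannot do
substantially better than $\Wh$. All error terms are uniform in the state.

\begin{theorem}[Exclusion]\label{thm:exclusion}
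For all sufficiently large $N$, both $\Wh$ and $\Wm$ are complexes in every state $s$. More
precisely,
\[
 \phis(U,s)\ge3-o(1),\qquad \phis(S,s)\le2+o(1)\quad(\emptyset\ne S\subsetneq U).
\]
The substrate $\Wm$ is also a complex in every state for the revised $\phis$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
For all sufficiently large $N$, every state $s$ and every selector,
\[
 \Phi(\Wh,s)\ge\frac{2^{2^{N-1}}}{512\,N},\qquad
 \log\Phi(\Wm,s)\ge\Bigl(1-O\Bigl(\frac{\log^{3/2}N}{\sqrt N}\Bigr)\Bigr)2^N .
\]
\end{theorem}

\begin{theorem}[Upper bound for parity substrates]\label{thm:upper}
In any state, a parity substrate on $N$ units has at most $2^{N-1}+O(1)$ distinctions, and
$\Phi=O(N\,2^{2^{N-1}})$. If it has more than $0.4\cdot2^N+N$ distinctions, then some unit is
read by at least $N-265$ units.
\end{theorem}

Consider the largest value of $\min_s\log\Phi$ among substrates on $N$ binary units that are
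complexes in every state. By these theorems and the ceiling of~\cite{zt}, it is $(1-o(1))2^N$.
Among parity substrates it is $2^{N-1}\pm O(\log N)$.

\section{The damage model}
\label{sec:damage}

Following~\cite{mayeux}, a unit of $S$ is \emph{damaged} by a system partition $\theta$ if it
reads a unit of $S$ that it does not hear. Let $\dmg(\theta)$ be the number of damaged units,
and call $\theta$ \emph{optimal} if it minimizes $\dmg/\Nn$. The first proposition extends
Mayeux's reduction from the cycle to all regular substrates.

In this section the substrate is regular, $N$ is large and $s$ is arbitrary. We write
$a\approx b$ for $|a-b|=O(2^{-N^2/2})$. Averaging~\eqref{eq:unit} over one coordinate of $W_i$
gives
\begin{equation}\label{eq:half}
 p_i(y\mid x_A)=\tfrac12\quad\text{exactly, whenever }W_i\not\subseteq A.
\end{equation}
If $W_i\subseteq A$, this probability is within $2\eps$ of $0$ or of $1$.

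\begin{proposition}[Damage reduction]\label{prop:damage}
Let $|S|\ge2$. There is $\kappa\in[2^{-N},1]$, equal to $1$ when $S=U$, such that
$\phis(S,s)\approx\kappa\dmg(\theta)$ for some optimal $\theta$. The effect and the cause
specified by $U$ are $F(s)$ and $F^{-1}(s)$.
\end{proposition}

\begin{proof}
The posterior on past states gives weight $1-2^{O(N)}\eps$ to $F^{-1}(s)$. Every factor of $\pi$
and $\pi^\theta$ is therefore within $2^{O(N)}\eps$ of its value without noise. Without noise,
$\pi_e$ is the indicator of $F(s)_S$, and $\pi_c$ is the indicator of a set of states containing
$F^{-1}(s)_S$. Let $1/\kappa$ be the size of this set. Every specified cause lies in it and has
selectivity $\approx\kappa$.

Suppose some unit of $S$ reads a unit of $S$. Then $\bar\pi_e(F(s)_S)\le\frac12+o(1)$, so
$F(s)_S$ has intrinsic information at least $1-o(1)$. Any other effect state has at most
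$2N\eps$, because $\pi_e\le2\eps$ there and $\pi_e/\bar\pi_e\le2^N$. So $F(s)_S$ is the
specified effect.

At the specified states, without noise, $\pi=1$ and $\pi^\theta=2^{-\dmg(\theta)}\ge2^{-N}$.
Hence the effect loss is $\approx\dmg(\theta)$, the cause loss is
$\approx\kappa\dmg(\theta)$, and their minimum is $\approx\kappa\dmg(\theta)$. If no unit of $S$
reads a unit of $S$, all damages vanish and the cause side alone gives the same conclusion.
Finally, distinct values of $\kappa\dmg/\Nn$ differ by at least $2^{-N}N^{-4}$, so a partition
minimizing $\text{loss}/\Nn$ is optimal.
\end{proof}

We need two counterparts of this for mechanisms.

\begin{lemma}[Effects]\label{lem:effect}
If $\phie(M)>0$, then $M$ has a congruent maximizing effect.
\end{lemma}

\begin{proof}
Let $Z$ be a maximizing purview, and call $i\in Z$ \emph{determined} if $W_i\subseteq M$.
By~\eqref{eq:half}, any other unit contributes a factor $\frac12$ to $\pi_e$, to $\bar\pi_e$ and
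to every $\pi_e^\theta$, whatever its value. Since $\phie(M)>0$, some unit is determined.
Comparing intrinsic informations as in the previous proof, the specified states are exactly
those that agree with $F(s)$ on the determined units. They all have the same losses, and
$F(s)_Z$ is one of them.
\end{proof}

\begin{lemma}[Causes]\label{lem:cause}
Suppose that the windows $W_i$, $i\in M$, have a connected intersection graph, and let $Z_0$ be
their union. Then $Z_0$ is the unique maximizing cause purview of $M$, and
$\phic(M)\approx2^{|M|-|Z_0|}D$ for an integer $D\ge1$, with equality if there is no noise.
Every specified state of $Z_0$ solves
\begin{equation}\label{eq:solve}
 \chi_{W_i}(z)=s_i\qquad(i\in M).
\end{equation}
\end{lemma}

\begin{proof}
If $W_i\not\subseteq Z$ for some $i\in M$, then splitting off $(\{i\},\emptyset)$ loses nothing,
by~\eqref{eq:half}. So let $Z\supseteq Z_0$. As $F$ is bijective, the
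equations~\eqref{eq:solve} are independent and have $2^{|Z|-|M|}$ solutions. We have
$\pi_c\approx1$ at a solution and $\pi_c\le2\eps$ elsewhere, so specified states are solutions.

Define the damage of a partition of $(M,Z)$ to be the number of $i\in M$ whose window is not
contained in the part of $Z$ paired with $i$. The loss is $\approx2^{|M|-|Z|}$ times the damage.
As before, a partition minimizing $\text{loss}/\Nn$ also minimizes $\text{damage}/\Nn$. The
damage is at least $1$: otherwise connectedness would put all of $M$ in one pair with a nonempty
part of $Z$, which is not allowed.

Now let $Z\supsetneq Z_0$ and $c=|M|\,|Z\setminus Z_0|$. Take a minimizing partition for $Z_0$,
with damage $D$ and normalizer $\Nn$. Adding the pair $(\emptyset,Z\setminus Z_0)$ gives a
partition for $Z$ with damage $D$ and normalizer $\Nn+c$. Take also a minimizing partition for
$Z$, with damage $D'$. Its restriction to $Z_0$ has the same damage and some normalizer $\Nn'$,
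and its own normalizer is at most $\Nn'+c$. By minimality,
\[
 \frac{\Nn'}{D'}\le\frac{\Nn}{D},\qquad \frac{\Nn'+c}{D'}\ge\frac{\Nn+c}{D}.
\]
Subtracting gives $D'\le D$. Hence $\phic(M,Z)\le(\frac12+o(1))\,\phic(M,Z_0)$.
\end{proof}

\section{Exclusion}
\label{sec:exclusion}

By Proposition~\ref{prop:damage}, the inequalities of Theorem~\ref{thm:exclusion} follow if
every optimal partition of $U$ has damage at least $3$, and every optimal partition of a proper
subsystem has damage at most $2$. We treat the two wheels together, regarding $\Wh$ as having no
relays and empty sets $R_a$. An \emph{arc} is a run of consecutive rim units, ordered so that
each reads the next.

\paragraph{The whole wheel.} Three damaged units are enough to sever about half of all pairs.
We show that one or two cannot do proportionally as well.

\begin{lemma}\label{lem:whole}
For large $N$, every optimal partition of $U$ has damage at least $3$.
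\end{lemma}

\begin{proof}
Label the hub $\leftarrow$, and divide the rim into two $\rightarrow$ arcs beginning at
$v_{t/2}$ and $v_t$. Only the hub and the last unit of each arc are damaged, so
$\Nn/\dmg\ge N^2/6-O(N)$.

The wheel is strongly connected, so no partition has damage $0$. Let $\theta$ have damage
$D\in\{1,2\}$, and let $B$ be the block of the hub. A unit that does not hear the hub is damaged
or is a relay, so the pairs involving such units number $O(tN)=o(N^2)$. Every other unit hears
all of $B$, and lies in $B$ or in a $\rightarrow$ block. Thus in each remaining severed pair
$(i,j)$, the unit $j$ lies in a $\rightarrow$ block other than $B$, and $i$ lies outside that
block.

If such a block is the whole rim, then $\Nn(\theta)=O(N)$. Otherwise split each such block into
maximal arcs $Q$. Each of these arcs is preceded by a damaged rim unit, and
\[
 \Nn(\theta)\le\sum_Q|Q|\,(N-|Q|)+o(N^2).
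\]
If the hub is damaged there are at most $D-1$ arcs, so $\Nn/D\le N^2/8+o(N^2)$. If it is not,
there are at most $D$ arcs and none contains a tap. Then $|Q|\le N/6$, and
$\Nn/D\le5N^2/36+o(N^2)$. In every case $\theta$ is not optimal.
\end{proof}

\paragraph{Proper subsystems.} These include sets of bounded size, so we need an inequality
with no error term. A \emph{cycle} is a cyclic sequence of distinct units, each of which reads
the next.

\begin{lemma}[Cycle bound]\label{lem:cycle}
Let $\theta$ be a partition of a set $S$ of $k$ units, and let $C\subseteq S$. Suppose that $C$
meets at most $D$ blocks labelled $\leftarrow$ or $\leftrightarrow$, and at most $D$ blocks
labelled $\rightarrow$ or $\leftrightarrow$. Then
\[
 \Nn(\theta)\le k^2-\frac{|C|^2}{D+1/3}.
\]
The hypothesis holds if $D\ge1$ and $C$ is a cycle with at most $D$ damaged units.
\end{lemma}

\begin{proof}
We count the ordered pairs $(i,i')$ in $C$, including those with $i=i'$, in which $i$ hears
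$i'$. Suppose $C$ meets $j$ blocks labelled $\leftrightarrow$, in $c_1,\dots,c_j$ units. Let it
have $X$ units in $\rightarrow$ blocks and $Y$ units in $\leftarrow$ blocks, and put $g=D-j$.

If $g\ge1$, these $X+Y$ units give at least $(X^2+Y^2)/g+XY$ pairs. This is at least
$(X+Y)^2/g$ when $g\ge2$, and at least $\frac34(X+Y)^2$ when $g=1$. If $g=0$, then $X=Y=0$. In
all cases the count is at least
\[
 c_1^2+\dots+c_j^2+\frac{(X+Y)^2}{g+1/3}\ \ge\ \frac{|C|^2}{D+1/3},
\]
by the Cauchy--Schwarz inequality.

Now let $C$ be a cycle. If it lies in one block there is nothing to prove. Otherwise it leaves
every $\leftarrow$ or $\leftrightarrow$ block that it meets at a damaged unit, and it enters
every $\rightarrow$ or $\leftrightarrow$ block that it meets from a damaged unit. In each of the
two counts, different blocks give different damaged units.
\end{proof}

\begin{lemma}\label{lem:proper}
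For large $N$, every optimal partition of a proper subsystem $S$ with $k=|S|\ge2$ has damage at
most $2$.
\end{lemma}

\begin{proof}
The case $k=2$ is trivial. If $k=3$, then $S$ contains two rim units $i,j$ such that $i$ does not
read $j$. Label $i$ with $\rightarrow$, $j$ with $\leftrightarrow$, and the third unit with
$\leftarrow$. This has damage at most $2$ and $\Nn=5$, whereas a partition of damage $3$ has
$\Nn\le6$. If $S$ is not strongly connected, some nonempty proper subset of $S$ reads nothing
else in $S$. Labelling it $\leftarrow$ and the rest $\rightarrow$ gives damage $0$. So assume
that $k\ge4$ and that $S$ is strongly connected.

\emph{Step 1: a sufficient condition.} Suppose that $S$ has a cycle of length $k-r$ with
$r\le k/2$, and a partition of damage $1$ whose normalizer satisfies
\begin{equation}\label{eq:criterion}
 \Nn_1\ge0.24\,k^2+r(k-r).
\end{equation}
By Lemma~\ref{lem:cycle}, a partition of damage $D\ge3$ then has
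\[
 \Nn\le\Bigl(1-\frac1{D+1/3}\Bigr)k^2+0.6\,rk<D\,\Nn_1 ,
\]
so it is not optimal. For $D=3$ the comparison of the $k^2$ terms reads $0.7<0.72$, for $D=4$ it
reads $10/13<0.96$, and for $D\ge5$ it is immediate.

\emph{Step 2: the shape of $S$.} Unless $S$ is the whole rim, its rim units form maximal arcs.
Each arc begins at a tap, since any other rim unit is read only by its predecessor. It follows
that no arc reads another.

Suppose $h\notin S$. Then $S$ is the whole rim or a single arc. In the second case its last unit
lies in some $R_a$, and the arc begins at $v_a$, since the units from $v_a$ onwards read nothing
earlier. In both cases $S$ is a cycle. Label $\leftarrow$ the first $\lfloor k/2\rfloor$ units,
counted from any tap if $S$ is the whole rim, and label the rest $\rightarrow$. This has damage
$1$ and normalizer $\lfloor k^2/4\rfloor\ge0.24k^2$, so Step~1 applies with $r=0$.

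From now on $h\in S$. Let $Q$ be a longest arc. If $|Q|\le k/2$, label the hub $\leftarrow$ and
make each arc a $\rightarrow$ block. This has damage $1$ and normalizer at least $k(k-1)/2$,
which suffices because every normalizer is at most $k(k-1)$. So let $|Q|>k/2$, and put
$r=k-1-|Q|<k/2$. The last unit of $Q$ is not a relay, since it would then read nothing in $S$.
Hence $Q\cup\{h\}$ is a cycle of length $k-r$.

\emph{Step 3: cutting the long arc.} Call $p\in\{1,\dots,|Q|\}$ \emph{free} if no later unit of
$Q$ reads any of its first $p$ units. For free $p$, take these $p$ units as one $\rightarrow$
block, the other arcs (if any) together as a second, and all remaining units as one $\leftarrow$
block. Only the hub is damaged, and the normalizer is
\begin{equation}\label{eq:free}
 p(k-p)+r(k-r).
\end{equation}
By Step~1 we are done if some $p\in[0.4k,0.6k]$ is free. The number $p_0=\lfloor k/2\rfloor$
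lies in this interval, and this completes the proof for $\Wh$.

In $\Wm$, suppose that $p_0$ is not free. Then a tap at some position $p+1\le p_0$ of $Q$ is
read from beyond position $p_0$, so $p_0\le p+2\ell$. If $p>0$, then $p$ is free and
$p\ge50\ell$, whence $p\ge\frac{25}{26}p_0\ge0.4k$ and we are done. So let $p=0$, and let $q$ be
the position of the last unit of $Q$ that reads its first unit. Then $q$ is free, the first $q$
units form a cycle, and $\max\{\ell,p_0\}<q\le2\ell+1$. We are done unless $q>0.6k$.

\emph{Step 4: the remaining case.} Now $\ell<k<4\ell$. So each arc contains just one tap and no
relay, and every unit of $S$ reads the hub. Label $\rightarrow$ the units at positions
$2,\dots,p_0+1$ of $Q$, and let the rest of $S$ be one $\leftarrow$ block. Only the first unit of
$Q$ is damaged, and the normalizer is $\lfloor k^2/4\rfloor\ge0.249k^2$, as $k>\ell$ is large.

Suppose that $\theta$ is optimal and has damage $D\ge3$. Then $\Nn(\theta)\ge0.249Dk^2$. This is
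impossible for $D\ge5$. For $D=4$ it contradicts Lemma~\ref{lem:cycle} applied to $Q\cup\{h\}$,
which gives $\Nn(\theta)\le\frac{49}{52}k^2$. So $D=3$, and with $\rho=r/k$ the same lemma gives
\begin{equation}\label{eq:rho}
 0.747\le\Nn(\theta)/k^2\le1-0.3(1-\rho)^2 .
\end{equation}
In particular $\rho\ge0.08$.

We claim that the hub is damaged. Suppose not. By strong connectedness every $\leftarrow$ or
$\leftrightarrow$ block contains a damaged unit, so there are at most three of them. A
$\rightarrow$ or $\leftrightarrow$ block other than that of the hub contains no tap. It is
therefore entered along an arc from a damaged unit, and there are at most three of these too.
The block of the hub cannot be a fourth. If it were, all units outside it would be damaged. There
would be at least three of them, and the earliest one on an arc would have a damaged predecessor
inside the block of the hub, giving damage at least $4$. So Lemma~\ref{lem:cycle} applies with
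$C=S$ and $D=3$. It gives $\Nn(\theta)\le0.7k^2$, contrary to~\eqref{eq:rho}.

The cycle formed by the first $q$ units thus has at most two damaged units. Hence
$0.747k^2\le k^2-\frac37q^2$, and $0.6k<q\le0.77k$. By~\eqref{eq:free} with $p=q$, there is a
partition of damage $1$ with normalizer $\Nn_1\ge(0.177+\rho-\rho^2)k^2$.
With~\eqref{eq:rho} this gives
\[
 3\Nn_1-\Nn(\theta)\ge(2.4\rho-2.7\rho^2-0.169)\,k^2 .
\]
The right side is concave in $\rho$ and positive at $\rho=0.08$ and at $\rho=0.5$. So $\theta$ is
not optimal, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exclusion}]
The displayed inequalities follow from Proposition~\ref{prop:damage} and
Lemmas~\ref{lem:whole} and~\ref{lem:proper}.

Consider the revised $\phis$ on $\Wm$, and put $\lambda=\eps/\ln2$. For $S=U$, the unrevised
$\phis$ and both intrinsic informations are at least $1-o(1)$. Both selectivities are within
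$2^{O(N)}\eps^2$ of $1-N\eps$. On the cause side this uses the fact that $\sum_z\pi_c(z)$ would
equal $1$ if all the $e_i$ were $\eps$, since $F$ is bijective. The revised value of $U$ is
therefore $(N+o(1))\lambda$.

Let $S$ be proper. If some unit of $S$ reads a unit of $S$, then the specified effect is
$F(s)_S$, as in the proof of Proposition~\ref{prop:damage}, and
$-\log\sel_e=(|S|+o(1))\lambda$. Otherwise $\pi_e$ depends on the state of $S$ only through the
terms $\eps^2P_a$. Then $\pi_e/\bar\pi_e$ is $1+O(N\eps^2)$ at $F(s)_S$, and it is $1+O(N\eps)$
at the other states, where $\pi_e\le2\eps$. So the intrinsic effect information is
$O(N\eps^2)$. In both cases the revised value of $S$ is at most $(N-1+o(1))\lambda$.
\end{proof}

\section{The distinctions of the wheels}
\label{sec:dist}

Fix a state $s$, and let $o$ be the stated unit $(h,F^{-1}(s)_h)$.

\begin{proposition}[Mechanisms containing the hub]\label{prop:plain}
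In $\Wh$, every $M\ni h$ with $|M|\ge2$ is a distinction with $\phid\ge1/64$, and its support
contains $o$.
\end{proposition}

\begin{proof}
Take the effect purview $\{j-1:j\in M\setminus\{h\}\}$, whose windows are the pairs $\{h,j\}$.
Its specified state has probability $1$. A partition that kept each of these units with its
window would pair all of $M$ with a nonempty purview. So every partition loses at least one bit,
and $\phie(M)\ge1$. Lemma~\ref{lem:effect} gives a congruent maximizing effect.

All windows contain $h$, so Lemma~\ref{lem:cause} applies. Here $h\in Z_0$ and
$|Z_0|\le|M|+6$, so $\phic(M)\ge2^{-6}$. Without noise, all solutions of~\eqref{eq:solve} are
specified and have the same losses. One of them is $F^{-1}(s)_{Z_0}$.
\end{proof}

We turn to $\Wm$. For a mechanism $M$, put
\[
 \Sigma_b=\sum_{j\in M\cap L_b}s_j\quad(0\le b\le t),\qquad
 \eta_a=(-1)^{|M\cap\{v_{a+t/2}\}|}\,s_{v_a}\sgn\Sigma_a\quad(1\le a\le t/2).
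\]
Call $M$ \emph{typical} for $s$ if
\begin{enumerate}
\item[(T1)] $M$ meets each of $R_1,\dots,R_t$;
\item[(T2)] $|\Sigma_b|\ge2$ for $0\le b\le t$;
\item[(T3)] both signs occur among the $\eta_a$ with $a\le t/2$ and $v_a\in M$.
\end{enumerate}

\begin{lemma}\label{lem:typical}
For every $s$, all but a fraction $O(N^{-1/2}\log^{3/2}N)$ of the subsets of $U$ are typical.
\end{lemma}

\begin{proof}
Choose $M$ uniformly at random. Condition (T1) fails with probability at most $t2^{-\ell}$.
Whatever $s$ is, $\Sigma_b$ is a translate of a binomial variable with parameters $|L_b|\ge\ell$
and $\frac12$. Each of its values has probability at most $\ell^{-1/2}$, so (T2) fails with
probability at most $3(t+1)\ell^{-1/2}=O(t^{3/2}N^{-1/2})$.

Now fix $M\setminus H$ satisfying (T2), and fix a sign. For each $a\le t/2$, the event that
$v_a\in M$ and $\eta_a$ has this sign has probability $\frac14$. These events concern disjoint
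pairs of taps, so they are independent. Hence (T3) fails with probability at most
$2(3/4)^{t/2}\le2N^{-0.8}$.
\end{proof}

\begin{proposition}[Typical mechanisms are distinctions]\label{prop:typical}
For large $N$, every mechanism $M$ of $\Wm$ that is typical for $s$ is a distinction with
$\phid\ge2^{-2N^3}$, and its support contains $o$.
\end{proposition}

\begin{proof}
\emph{The cause.} Every window contains $h$, except for the windows $\{v_a\}$ of the relays. By
(T1), each of these meets the window of a unit in $M\cap R_a$. So Lemma~\ref{lem:cause} applies,
$h\in Z_0$, and $\phic(M)\ge2^{-N}$.

For congruence we show that the modulation leaves the solutions of~\eqref{eq:solve} exactly
tied. Conditioning $P_a$ on a subset of $Z_0$ leaves only terms $\chi_A$ with $A\in\mathcal E$
and $A\subseteq Z_0$. Write such an $A$ as the symmetric difference of the windows of a set $I$
of ordinary units. For $i\in I$, the unit $i+1$ lies in no window other than $W_i$. Hence
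$i+1\in A\subseteq Z_0$, which forces $i\in M$. So $\chi_A(z)=\prod_{i\in I}s_i$ at every
solution $z$. It follows that $\pi_c$ and all the $\pi_c^\theta$ are constant on the solutions.
All solutions are therefore maximizing causes, and $F^{-1}(s)_{Z_0}$ is one of them.

\emph{The effect.} By Lemma~\ref{lem:effect}, it suffices to find one purview on which every
partition loses at least $2^{-2N^3}$. We use a single relay $d_a$, with $a\le t/2$ and
$v_a\in M$. Its specified value is $s_{v_a}$, and a partition pairs it with some
$M'\subsetneq M$. Write $P_a^{M'}$ for the sum of the terms of $P_a$ with $A\subseteq M'$. For
every $M'\subseteq M$,
\begin{equation}\label{eq:relay}
 p_{d_a}(s_{v_a}\mid s_{M'})=
 \begin{cases}
  1-\eps+\eps^2P_a^{M'}(s), & v_a\in M',\\
  1/2, & v_a\notin M'.
 \end{cases}
\end{equation}

We first find the leading terms of $P_a^M$. Let $B=M\setminus\{v_a\}$. Number the
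conditions~\eqref{eq:parity} by $b\in\{0,\dots,t\}$, according to the set $L_b$ they involve,
and let $J(B)$ be the set of conditions that $B$ violates. One unit of $H$ has greater weight $w$
than all the units outside $H$ together, and $B$ meets every $L_b$ by (T2). So the heaviest
members of $\mathcal E$ contained in $B$ are obtained by deleting from $B$ exactly one unit of
$L_b$ for each $b\in J(B)$. Call these the \emph{leading sets}, and let $w^*$ be their weight.
They contribute $\gamma K^{w^*}T_a$ to $P_a^M(s)$, where
\[
 T_a=(-1)^{|M\cap\{v_{a+t/2}\}|}\,\chi_B(s)\prod_{b\in J(B)}\Sigma_b .
\]
Deleting $v_a$ from $M$ changes exactly the conditions $0$ and $a$, so
$J(B)=J(M)\mathbin{\triangle}\{0,a\}$. Consequently
\[
 \sgn T_a=\eta_a\cdot\Bigl(\chi_M(s)\,\sgn\Sigma_0\prod_{b\in J(M)}\sgn\Sigma_b\Bigr).
\]
The bracket does not depend on $a$. By (T3) we can therefore choose $a$ with $T_a>0$.

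Now let $v_a\in M'\subsetneq M$. The leading sets contained in $M'$ are those whose deleted
units include $M\setminus M'$. They contribute $\gamma K^{w^*}T'$, where $T'$ is either zero or,
up to sign, the product of the $\Sigma_b$ over a proper subset of $J(B)$. By (T2) we have
$|T'|\le T_a/2$. Both numbers are integers, so $T_a-T'\ge1$. The other terms of
$P_a^M-P_a^{M'}$ number at most $2^N$, and each has absolute value at most $\gamma K^{w^*-1}$.
Hence
\[
 P_a^M(s)-P_a^{M'}(s)\ge\gamma K^{w^*}\bigl(1-2^N/K\bigr)\ge\gamma/2 .
\]
By~\eqref{eq:relay}, every partition of $(M,\{d_a\})$ lowers the probability of the specified
value by at least $\eps^2\gamma/2$. Since $u\log(u/u')\ge u-u'$ for $u\ge u'>0$, its loss is at
least $\eps^2\gamma/2\ge2^{-2N^3}$.
\end{proof}

\section{The lower bounds}
\label{sec:lower}

The last step is the count of relations in~\cite{zt}, in the form used in~\cite{mayeux}.

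\begin{lemma}[Family bound]\label{lem:family}
If $f$ distinctions share a stated unit and all have $\phid\ge\delta$, then
$\Phi\ge(2^f-1-f)\,\delta/(2N)$.
\end{lemma}

\begin{proof}
A support has at most $2N$ elements, so each subfamily with at least two members has
$\phir\ge\delta/(2N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In Propositions~\ref{prop:plain} and~\ref{prop:typical} the maximizing cause purview is unique,
so the supports contain $o$ under every selector.

For $\Wh$, take $f=2^{N-1}-1$ and $\delta=1/64$. Since $2^f-1-f\ge2^{f-1}$, we get
$\Phi\ge2^{2^{N-1}}/(512N)$.

For $\Wm$, take the typical mechanisms and $\delta=2^{-2N^3}$. Then $\log\Phi\ge f-O(N^3)$, and
$f\ge(1-O(N^{-1/2}\log^{3/2}N))2^N$ by Lemma~\ref{lem:typical}.
\end{proof}

\section{The upper bound for parity substrates}
\label{sec:upper}

The link between irreducible effects and unions of windows is observed in~\cite{mayeux} for the
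cycle. On a general wiring it leads to a familiar counting problem. Unions of windows form the
row space of a Boolean matrix, and they correspond to the maximal independent sets of a bipartite
graph. Closely related extremal results are due to Konieczny~\cite{konieczny} and
Liu~\cite{liu}, and stability results to Kahn and Park~\cite{kahnpark}. We claim no novelty for
this counting step, and include a short proof of the form we need.

\begin{lemma}\label{lem:unions}
Let $\mathcal F$ be a family of at most $N$ subsets of an $N$-element set, each of size at least
two. Let $\mathcal U$ be the family of their unions, and suppose $|\mathcal U|>0.4\cdot2^N$.
Then $|\mathcal F|>N-100$, some point lies in at least $N-265$ members of $\mathcal F$, and
$|\mathcal U|\le2^{N-1}+2^{265}$.
\end{lemma}

\begin{proof}
Let $M$ be uniform on $\mathcal U$, so that its entropy exceeds $N-2$. Call $W\in\mathcal F$
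\emph{frequent} if $\Pr(W\subseteq M)\ge0.4$. The events $W\subseteq M$ determine $M$, and such an
event has entropy below $0.98$ unless $W$ is frequent. By subadditivity of entropy, more than
$N-100$ sets are frequent.

Since $\Pr(W\subseteq M)<2.5\cdot2^{-|W|}$, a frequent set has exactly two points. For such a
set, $M\cap W$ takes at most four values, one with probability at least $0.4$, so its entropy is
below $1.93$. By subadditivity again, at most $28$ frequent sets are pairwise disjoint. Hence
some set of at most $56$ points meets them all.

If a point lies in $j$ members of $\mathcal F$, at most $2^{N-j}$ unions avoid it. Two points
with $j\ge4$ would give $|\mathcal U|\le2^{N-2}+2\cdot2^{N-4}<0.4\cdot2^N$. So all but one of the
$56$ points have $j\le3$, and the remaining one has $j\ge N-100-3\cdot55=N-265$. At most
$2^{N-1}$ unions contain this point, and at most $2^{265}$ avoid it.
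\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In a parity substrate, $p_i(y\mid s_A)$ equals $p_i(y\mid s)$ if $W_i\subseteq A$, and equals
$\frac12$ otherwise. Let $|M|\ge2$, and suppose that some $j\in M$ lies in no window
$W_i\subseteq M$ of size at least two. For any effect purview $Z$, splitting off the pair
$(\{j\},\{i\in Z:W_i=\{j\}\})$ changes no factor of $\pi_e$. So $\phie(M)=0$. Similarly,
$\phie(\{j\})=0$ unless $\{j\}$ is a window.

Let $\mathcal F$ be the family of windows of size at least two, and $\mathcal U$ the family of
their unions. We have shown that every distinction is in $\mathcal U$ or is a one-point window.
If $|\mathcal U|\le0.4\cdot2^N$, there are at most $0.4\cdot2^N+N$ distinctions. Otherwise
Lemma~\ref{lem:unions} gives a unit read by at least $N-265$ units, and at most
$2^{N-1}+2^{265}+100$ distinctions. In both cases their number $f$ is at most $2^{N-1}+O(1)$.

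Each unit of an effect purview contributes a factor of at most $2$ to $\pi_e/\pi_e^\theta$. So
every $\phid$, and hence every $\phir$, is at most $N$. Therefore
$\Phi\le N(f+2^f)=O(N\,2^{2^{N-1}})$.
\end{proof}

\section{Status and scope}
\label{sec:scope}

Unlike the main theorems of~\cite{mayeux}, these results have not been checked in a proof
assistant, and we have not computed the threshold on $N$. As in that paper, the competitors in
the exclusion postulate are sets of the given units; coarser grains are not considered. The
convention that a congruent state is chosen among exactly tied ones is essential on the cause
side. We make no claim that the lower bounds survive perturbations that break those ties.

Two questions remain open. The substrate $\Wm$ is stochastic, and for deterministic substrates
that are complexes in every state our results place the largest value of $2^{-N}\min_s\log\Phi$
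only between $\frac12-o(1)$ and $1+o(1)$. We also do not know whether the error term for $\Wm$
can be improved so as to give $\log\Phi\ge2^N-N^{O(1)}$ in every state.

\end{document}
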